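# The Exact Number of Ratio Tests Needed to Decompose a Point of a Polytope

Claude

*Autonomous unpublished manuscript*

A point of a polytope in $\mathbb R^n$ can be written as a convex combination of vertices in $O(n^2)$ simplex pivots, by a procedure of Akgül. The procedure can be arranged to consult the inequalities only through ratio tests. We show that for deterministic algorithms with this kind of access, and with no bound on the size of the coefficients, the optimal worst-case number of ratio tests is exactly $n(n+3)/2$. We also find the exact worst-case number of inequalities needed to determine the vertices of some representation; it is about $n\log_2 n$. The two numbers are the largest and the smallest external path length of a binary tree with $n+1$ leaves.

Let $P=\{x\in\mathbb R^n: Ax\le b\}$ be a polytope given by $m$ inequalities. A *representation* of a point $\bar x\in P$ is an expression

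$$\bar x=\sum_{v\in V}\alpha_v v,\qquad \sum_{v\in V}\alpha_v=1,\quad \alpha>0, \tag{1}$$

where $V$ is a set of vertices of $P$. Grötschel, Lovász, and Schrijver [6,7] compute one by finding a vertex, following the ray from it through $\bar x$ to the boundary, and repeating in the face reached. Akgül [1] replaced their calls to the ellipsoid method by calls to an algorithm VERTEX, which takes $n$ pivots. He obtained a bound of $n(2n+1)$ pivots, valid also for unbounded polyhedra. This bound depends neither on $m$ nor on the size of the coefficients.

For an interior point of a polytope, every direction in Akgül's algorithm is computed from inequalities that earlier ratio tests have found to be tight. The other inequalities enter only in the next ratio test. It is natural to ask how many tests an algorithm of this kind needs. One might expect a large saving, since the vertices in (1) are not prescribed and can share most of their defining inequalities.

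A *ratio test* follows a ray from a point of $P$ and returns the last feasible point together with an inequality that blocks further movement. A *full* test also returns every inequality tight at that point. All other computation is free. Our main result is the following.

**THEOREM 1:** Let $n\ge1$, and consider deterministic algorithms that find a representation (1) and have access to the inequalities only through ratio tests. No bound is imposed on the size of the coefficients.

(a) There is such an algorithm that uses at most $n(n+3)/2$ tests and returns at most $n+1$ vertices.

(b) Every such algorithm, even with full tests, makes at least $n(n+3)/2$ tests on some instance with $m=n(n+7)/2$.

(c) For any finite list of such algorithms using ordinary tests, there is a single instance on which each of them makes at least $n(n+3)/2$ tests.

Part (a) is the known algorithm, with each vertex computation confined to the current face. The contribution is (b) and (c), which say that not one test can be saved. By (c), this remains true for an error-free randomized algorithm using ordinary tests, provided its number of coin tosses is bounded by a function of $n$.

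The bound does not come from counting the inequalities that a representation must involve. Say that a set of inequalities *determines* (1) if each $v\in V$ is the unique solution of some of them, taken as equations. Put

$$E(N)=N\lceil\log_2N\rceil+N-2^{\lceil\log_2N\rceil}.$$

**THEOREM 2:** Every point of a polytope $\{x\in\mathbb R^n:Ax\le b\}$ has a representation with at most $n+1$ vertices that is determined by at most $E(n+1)$ of the inequalities. For every $n\ge1$ there is an instance in which no representation is determined by fewer.

We know of no earlier superlinear lower bound on the number of ratio tests for this problem. The bounds of Mirrokni et al. [11] concern the number of vertices in an approximate representation. Dadush, Végh, and Zambelli [3, Proposition 1.1] show that no function of $n$ bounds the number of separation queries for deterministic exact optimization. Kerger [8] and Vempala [14] prove nearly quadratic lower bounds for optimization with function values and with membership queries, respectively. There an answer is one number or one bit, whereas a ratio test returns a whole inequality. Our proof uses a resisting oracle in the sense of Nemirovsky and Yudin [12]. The difficulty is that it must defeat all economical representations at once, although Theorem 2 says that one always exists.

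Section 1 fixes the model and proves Theorem 1(a). Section 2 constructs the resisting oracle, and Section 3 proves the lower bound. Section 4 proves Theorem 2. Throughout, $\|\cdot\|$ is the maximum norm, and superscripts index vectors. We write an inequality $a_ix\le b_i$ as $h_i(x)\ge0$, where $h_i(x)=b_i-a_ix$.

## 1. PRELIMINARIES

A ratio test is specified by $y\in P$ and $d\ne0$. Let $p$ be the last point of $P$ on the ray $\{y+\lambda d:\lambda\ge0\}$. An inequality $h_i$ *blocks* the ray if $h_i(p)=0$ and $h_i$ strictly decreases along $d$. The test returns $p$ and the first blocking inequality of the system. A separation query at a point other than $\bar x$ can be answered by one test from $\bar x$ toward that point, so the model includes such queries.

An algorithm is given $n$, $m$, and $\bar x$. Its next test, or its output, is an arbitrary function of these data and the previous answers. On every instance it must start its tests from points of $P$ and give a correct output.

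We use the decomposition theorem [5], combined with Carathéodory's theorem, in the following form. A point of a polyhedron in the non-negative orthant of $\mathbb R^r$ is the sum of a non-negative vector and a convex combination of at most $r+1$ vertices. Taking a vertex of largest weight, we obtain:

$$\text{for each point }\xi\text{ of such a polyhedron, some vertex }\xi'\text{ satisfies }\xi'\le(r+1)\xi. \tag{2}$$

**PROOF OF THEOREM 1(a):** At stage $j$ we have a point $y^j\in P\cap L_j$, where $L_j$ is an affine space defined by $j$ independent equations $h_i=0$. Initially $y^0=\bar x$ and $L_0=\mathbb R^n$.

Starting at $y^j$, make a test in any direction parallel to $L_j$, move to its endpoint, and add the blocking inequality as an equation. This equation is independent of the previous ones. Continue in the smaller affine space. After $n-j$ tests we reach a vertex $x^j\in L_j$. This is VERTEX, run inside $L_j$.

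If $x^j=y^j$, stop. Otherwise make a test from $y^j$ in direction $y^j-x^j$. Call its endpoint $y^{j+1}$, and obtain $L_{j+1}$ by adding its blocking inequality to the equations of $L_j$. Then $y^j$ lies on the segment $[x^j,y^{j+1}]$.

The process stops by stage $n$, and back substitution gives (1). For $1\le k\le n$, at most $k+1$ tests raise the number of equations to $k$: one in each of the first $k$ vertex computations, and the one that produces $L_k$. The total is at most

$$\sum_{k=1}^n(k+1)=n(n+3)/2. \tag{3}$$

■

We will show that every term of (3) is necessary.

## 2. THE ALGORITHM RESIST

The following algorithm answers ratio tests while constructing the polytope. The point to be represented is $\bar x=0$.

- Input: integers $n,T\ge1$, followed by at most $T$ tests, presented one at a time.
- Assumption: the $t$th test starts in the set $B_{t-1}$ defined below.
- Output: an answer to each test, with at most one new inequality created per test.

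### Procedure and Justification

Set

$$K=5^{T+2n+2},\quad \varepsilon=K^{-5n},\quad \Gamma=K^4/\varepsilon,\quad \eta_t=5^{-t},\quad \mu_t=\Gamma^{2^{T-t}}.$$

The numbers $\mu_t$ are chosen so that

$$\mu_t=\Gamma\mu_{t+1}\cdots\mu_T\ge\Gamma,\qquad 1\le t\le T. \tag{4}$$

After $t$ tests we have an index set $I_t\subseteq\{0,\dots,t\}$. Each $i\in I_t$ has an affine function $h_i$, a *site* $p^i$, and a *radius* $\rho_i>0$. Initially $I_0=\{0\}$, with $h_0\equiv0$, $p^0=0$, and $\rho_0=1$. The index $0$ is auxiliary; the other $h_i$ are the inequalities created so far. Define

$$B(I,\eta)=\{x:\ h_i(x)\ge0\ \text{ and }\ h_i(x)+\rho_i\ge\eta\|x-p^i\|\ \text{ for all }i\in I\},$$

and let $B_t=B(I_t,\eta_t)$. These sets are compact and convex, and $B_0=[-1,1]^n$. The set $B_t$ consists of the points that RESIST has promised to keep feasible.

Let the $t$th test be $(y,d)$, scaled so that $\|d\|=1$. Let $z$ be the last point of its ray in

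$$B'_t=B(I_{t-1},\eta_t)\supseteq B_{t-1}.$$

*Case 1: some existing $h_i$ vanishes at $z$ and strictly decreases along $d$.* Return $z$ and the first such $h_i$, and put $I_t=I_{t-1}$.

*Case 2: there is no such $h_i$.* Since the ray leaves $B'_t$ at $z$, some $s\in I_{t-1}$ satisfies

$$h_s(z)+\rho_s=\eta_t\|z-p^s\|. \tag{5}$$

Call $s$ the *parent* of $t$, and set

$$R_t=\|z-p^s\|,\qquad \rho_t=R_t/\mu_t,\qquad z^t(\tau)=z-\tau\eta_tR_t\,d\quad(0\le\tau\le1).$$

By (5), $R_t\ge\rho_s>0$. The points $z^t(\tau)$ form the $t$th *segment*, on which the ray will be stopped. To choose the stopping point, consider the polyhedron

$$D_t=\Big\{(\tau,\beta):\ 0\le\tau\le1,\ \ \beta\ge0,\ \ \Big\|z^t(\tau)+\sum_{j\in I_{t-1}}\beta_jp^j\Big\|\le\varepsilon R_t\Big\}.$$

It has at most $T+1$ variables and $T+2n+2$ linear inequalities, hence at most $2^{T+2n+2}\le K/4$ vertices. We can therefore choose $\tau_t\in[1/K,1-1/K]$ such that

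$$|\tau_t-\tau'|\ge1/K\quad\text{for every vertex }(\tau',\beta')\text{ of }D_t. \tag{6}$$

Put $p^t=z^t(\tau_t)$. Choose a signed coordinate row vector $e$ with $e(p^t-p^s)=\|p^t-p^s\|$, and define

$$h_t(x)=h_s(x)-h_s(p^t)-4\eta_t\,e(x-p^t). \tag{7}$$

Return $p^t$ and $h_t$, and put $I_t=I_{t-1}\cup\{t\}$.

In either case, the answer to a full test also lists all created inequalities that vanish at the returned point.

By (7) and induction, $h_t$ has Lipschitz constant at most $4(\eta_1+\dots+\eta_t)<1$. We will use repeatedly that all the $h_i$ are 1-Lipschitz.

**LEMMA 1:** The set $B_t$ contains $B_{t-1}$ and the point returned at test $t$. In Case 2, the $t$th segment lies in $B'_t$ and beyond $y$ on the ray, $h_t$ is positive on $B_{t-1}$, and

$$|h_t(z^t(\tau))|\ge\eta_t^2R_t\,|\tau-\tau_t|. \tag{8}$$

**PROOF:** Case 1 is immediate. In Case 2, let $p$ be any point of the segment. Then $\|p-z\|\le\eta_tR_t$ and $\|p-p^s\|\ge4R_t/5$. By (5),

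$$h_s(p)+\rho_s\le2\eta_tR_t\le3\eta_t\|p-p^s\|. \tag{9}$$

Since $\eta_{t-1}=5\eta_t$, no point of the segment belongs to $B_{t-1}$. In particular $y$ is not on the segment. The segment therefore lies between $y$ and $z$, and so in $B'_t$.

For $x\in B_{t-1}$ we have $h_s(x)+\rho_s\ge5\eta_t\|x-p^s\|$. Also $e(x-p^t)\le\|x-p^s\|-\|p^t-p^s\|$. Substituting these inequalities and (9) in (7) gives

$$h_t(x)\ge\eta_t\big(\|x-p^s\|+\|p^t-p^s\|\big)\ge\eta_t\|x-p^t\|>0.$$

Hence $B_{t-1}\subseteq B_t$. Since $p^t\in B'_t$ and $h_t(p^t)=0$, also $p^t\in B_t$. Taking $x=y$ shows that $h_t$ decreases along $d$ at rate at least $\eta_t$, which gives (8). ■

Thus the answers are consistent. Every returned point stays feasible, and no inequality created later is tight there. In Case 2, $h_t$ is the only blocking inequality, because the older ones are non-negative on the segment and $p^t$ is not an end of it.

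Let $I$ and $B$ denote $I_t$ and $B_t$ after the last test. Since $\eta_t\ge1/K$,

$$\|x-p^i\|\le K\big(h_i(x)+\rho_i\big) \tag{10}$$

for all $x\in B$ and $i\in I$. By Lemma 1, (10) also holds when $x$ is on the $t$th segment and $i<t$. In particular, within $B$ the inequality $h_i$ can be tight only near its site.

**LEMMA 2:** Let $0<l<i$ belong to $I$, and suppose that $h_l$ and $h_i$ vanish at a common point of $B$. Then $0\le h_l\le K^2\rho_i$ on the $i$th segment, and $\rho_i\le\rho_l$.

**PROOF:** By (10), the common point is within $K\rho_i$ of $p^i$, so $h_l(p^i)\le K\rho_i$. The function $h_l$ is affine and non-negative on the segment, and $1/K\le\tau_i\le1-1/K$. Hence its values at both ends are at most $K^2\rho_i$.

By (10) again, both ends are within $K(K^2\rho_i+\rho_l)$ of $p^l$. Their distance from each other is $\eta_iR_i\ge\Gamma\rho_i/K$. If $\rho_l<\rho_i$, these bounds give $\Gamma\le4K^4$, which is false. ■

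**LEMMA 3:** For $c,i\in I$ with $i>0$, there is $j\in I$ with $j\le i$ and

$$\|p^c-p^j\|\le K\rho_c\mu_i/\Gamma.$$

**PROOF:** If $s$ is the parent of $t$, then $\rho_s\le R_t=\mu_t\rho_t$ and $\|p^t-p^s\|\le2R_t$. Start at $c$ and pass to parents until the index is at most $i$; call that index $j$. By induction along this chain and (4), each $t>i$ on it satisfies

$$R_t\le\rho_c\,\mu_{i+1}\cdots\mu_T=\rho_c\mu_i/\Gamma.$$

There are at most $T$ steps, and $2T\le K$. ■

### Remarks

1. The ratio $\rho_t/R_t$ increases very rapidly with $t$. Lemma 3 records the consequence: a site whose radius is at most $\rho_i$ is, on the scale $R_i$, almost equal to a site that was present at time $i$. This is how the choice (6) controls points discovered later.

2. If the tests are rational, all data can be chosen rational. The numbers used have exponentially many digits in $T$.

## 3. THE LOWER BOUND

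Fix a run of RESIST and a set $J\subseteq I\setminus\{0\}$. The *level* of $i\in J$ is the largest size of a set $S\subseteq J$ such that $\max S=i$ and the functions $h_l$, $l\in S$, vanish at a common point of $B$. It is at least 1, since $h_i(p^i)=0$ and $p^i\in B$.

**LEMMA 4:** Suppose that at least $k\ge1$ of the functions $h_i$, $i\in J$, vanish at $v\in B$. Then some $c\in J$ of level exactly $k$ satisfies $\|v-p^c\|\le K^2\rho_c$.

**PROOF:** Start with the largest $i\in J$ for which $h_i(v)=0$. Its level is at least $k$, and $\|v-p^i\|\le K\rho_i$.

If the level exceeds $k$, take a set $S$ attaining it and let $l$ be the second largest element of $S$. Then $l$ has level at least $k$. By Lemma 2 and (10), $\rho_i\le\rho_l$ and $\|p^i-p^l\|\le2K\rho_l$. Replace $i$ by $l$ and repeat.

The indices decrease, so within $T$ steps we reach an index $c$ of level $k$. The total distance is at most $(2T+1)K\rho_c\le K^2\rho_c$. ■

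**PROPOSITION:** Let $1\le k\le n$. Suppose that $0$ is a convex combination of a finite set $V\subseteq B$, and that at each point of $V$ at least $k$ of the functions $h_i$, $i\in J$, vanish. Then $|V|\ge k+1$, and $J$ contains at least $k+1$ indices of level $k$.

**PROOF:** We may assume that $0=\sum\alpha_vv$ with every $\alpha_v>0$. Assign to each $v$ an index $c(v)$ by Lemma 4, and let $W$ be the set of assigned indices. Both assertions follow from $|W|\ge k+1$. We will find $k$ independent vectors in the span of $|W|-1$ sites.

*Step 1: a dominant index.* For $c\in W$, let $w_c$ be the sum of the $\alpha_v$ with $c(v)=c$. Choose $c_0\in W$ maximizing $w_c\rho_c$. Put $W'=W\setminus\{c_0\}$ and $\delta_c=w_c/w_{c_0}$, so that

$$\delta_c\rho_c\le\rho_{c_0},\qquad c\in W. \tag{11}$$

Let $\Lambda$ be the linear span of the $p^c$, $c\in W'$, and let

$$q^0=-\sum_{c\in W'}\delta_cp^c\in\Lambda.$$

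We have $w_{c_0}(p^{c_0}-q^0)=\sum\alpha_v(p^{c(v)}-v)$. Hence Lemma 4 and (11) give

$$\|p^{c_0}-q^0\|\le TK^2\rho_{c_0}\le K^3\rho_{c_0}.$$

Since $c_0$ has level $k$, there is a set $S\subseteq J$ of size $k$, with largest element $c_0$, whose functions vanish at some $u\in B$. For $i\in S$, Lemma 2 and (4) give $\rho_{c_0}\le\rho_i\le R_i/\Gamma$, and (10) gives $\|u-p^i\|\le K\rho_i$. Therefore

$$\max\{\|u-q^0\|,\ \|p^i-q^0\|\}\le2K^3\rho_i\le\varepsilon R_i/2,\qquad i\in S. \tag{12}$$

*Step 2: a vector of $\Lambda$ for each $i\in S$.* Fix $i\in S$. For $c\in W'$, let $j(c)\le i$ be given by Lemma 3. Since $\delta_c\rho_c\le\rho_i$ and $\rho_i\mu_i=R_i$,

$$\sum_{c\in W'}\delta_c\|p^c-p^{j(c)}\|\le TKR_i/\Gamma\le\varepsilon R_i/K^2. \tag{13}$$

Together with (12), this yields

$$\Big\|p^i+\sum_{c\in W'}\delta_cp^{j(c)}\Big\|\le\varepsilon R_i. \tag{14}$$

Set

$$\lambda=1+\sum_{c:\,j(c)=i}\delta_c,\qquad \beta_j=\frac1\lambda\sum_{c:\,j(c)=j}\delta_c\quad(j\in I_{i-1}).$$

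Dividing (14) by $\lambda\ge1$ shows that $(\tau_i,\beta)\in D_i$. By (2), $D_i$ has a vertex $(\tau',\beta')$ with $\beta'\le(T+2)\beta\le K\beta$. Write $\beta'_j=\theta_j\beta_j$ with $0\le\theta_j\le K$, and define

$$q^i=-\frac1\lambda\sum_{c:\,j(c)<i}\theta_{j(c)}\delta_cp^c\in\Lambda.$$

By (13), $q^i$ is within $\varepsilon R_i/K$ of $-\sum\beta'_jp^j$. The definition of $D_i$ and (6) now give

$$\|q^i-z^i(\tau')\|\le2\varepsilon R_i,\qquad |\tau'-\tau_i|\ge1/K. \tag{15}$$

*Step 3: independence.* Consider the $k\times k$ matrix

$$G_{li}=\frac{h_l(q^i)-h_l(q^0)}{R_i},\qquad l,i\in S.$$

Since $h_l(u)=0$, (12) and (15) show that $G_{li}$ differs from $h_l(z^i(\tau'))/R_i$ by at most $3\varepsilon$, where $\tau'$ is the value found for $i$. Lemma 2 and (8) therefore give

$$|G_{li}|\le4\varepsilon\quad(l<i),\qquad |G_{ii}|\ge K^{-3}-3\varepsilon\ge K^{-4}.$$

Moreover, by (12) and (15), every entry satisfies

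$$|G_{li}|\le\|q^i-q^0\|/R_i\le3\varepsilon+\eta_i\le1.$$

Each term of $\det G$ other than the diagonal term contains an entry with $l<i$. Consequently

$$|\det G|\ge K^{-4n}-4\,n!\,\varepsilon>0,$$

because $4\,n!\le(4n)^n<K^n$. The columns of $G$ are the images of the vectors $(q^i-q^0)/R_i$ under a single linear map. These $k$ vectors of $\Lambda$ are therefore independent, and $k\le\dim\Lambda\le|W|-1$. ■

**PROOF OF THEOREM 1(b),(c):** Let $M=n(n+3)/2$. Let $r$ be the number of algorithms, with $r=1$ in (b). Put $T=r(M-1)$ and $m=T+2n+1$. For $r=1$ this gives $m=n(n+7)/2$. Run the algorithms one after another against a single copy of RESIST, allowing each at most $M-1$ tests.

At any time, the answers are those of the following bounded system of $m$ inequalities. Row $t\le T$ is $h_t\ge0$, if $h_t$ has been created. The last $2n$ rows are the box inequalities $K\pm x_j\ge0$. Every other row, including the *spare row* $T+1$, is a copy of a box inequality. The box inequalities are strict on the current $B_t$, since $\|x\|\le5^T$ there.

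Any point outside $B_t$ can be cut off by changing the spare row to an inequality that is strict on $B_t$, and this changes no answer. A correct algorithm can therefore neither start a test from such a point nor output it. Thus the assumption of RESIST holds, and all output vertices lie in $B$.

Suppose that one of the algorithms stops within $M-1$ tests. In (b), let $J$ index all created inequalities. In (c), let $J$ index those returned to this algorithm. In both cases $|J|\le M-1$.

Replace the created inequalities outside $J$ by box inequalities. This changes no answer given to the algorithm, so its output points are vertices of the resulting polytope. As they lie in $B$, each is a zero of at least $n$ functions $h_i$, $i\in J$. By the Proposition, $J$ contains at least $k+1$ indices of level $k$ for each $k=1,\dots,n$. Then $|J|\ge M$ by (3), a contradiction.

Hence each algorithm makes at least $M$ tests on the final system. ■

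## 4. THE CASE OF A KNOWN SYSTEM

We now allow the representation to be chosen with knowledge of all the inequalities. The number $E(N)$ is the minimum external path length of a binary tree with $N$ leaves [9, Section 5.3.1]. Equivalently, $E(1)=0$ and

$$E(N)=N+\min\{E(N_1)+E(N_2):\ N_1+N_2=N,\ N_1,N_2\ge1\}. \tag{16}$$

With the maximum in place of the minimum, the value at $N=n+1$ is $n(n+3)/2$.

If $P$ is a single point, then $n\le E(n+1)$ inequalities determine it. So assume that $P$ has more than one point. Put $g_i(x,\lambda)=\lambda b_i-a_ix$ and

$$C=\{z\in\mathbb R^{n+1}:g_i(z)\ge0\text{ for all }i\}.$$

Since $P$ is bounded, the only point of $C$ with $\lambda=0$ is the origin. If $(x,\lambda)\in C$ had $\lambda<0$, then adding $-\lambda(u,1)$ would give $x=\lambda u$ for every $u\in P$, which is impossible. Hence $C$ is the pointed cone generated by $P\times\{1\}$.

The next lemma is of a known type. Representations by points of low-dimensional faces were studied by Lawrence and Soltan [10] and by Dobbins [4]. The proof adapts the path argument used by Barba et al. [2] for antipodal points.

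**LEMMA 5:** Let $L$ be a subspace of dimension $N=N_1+N_2$, with $N_1,N_2\ge1$, defined by some equations $g_i=0$. Let $z\in C\cap L$, and suppose that every $g_i$ vanishing at $z$ vanishes on $L$. Then $z=z^1+z^2$, where $z^1,z^2\in C$ lie in subspaces of $L$ of dimensions $N_1$ and $N_2$, defined by $N_2$ and $N_1$ further equations $g_i=0$, respectively.

**PROOF:** Consider the polytope

$$Q=\{u\in L:\ 0\le g_i(u)\le g_i(z)\},$$

where we retain only the $g_i$ that do not vanish on $L$. At its vertex $0$ only lower bounds are tight. At its vertex $z$ only upper bounds are tight. Since $z-u\in C$ for $u\in Q$, the point $z$ is the unique maximizer of the last coordinate on $Q$.

Maximize this coordinate by the simplex method with an anticycling rule, starting at $0$. The method maintains $N$ independent tight inequalities and exchanges one at each pivot. The number of upper bounds among them goes from $0$ to $N$, so at some vertex $u$ it equals $N_1$. Take $z^1=u$ and $z^2=z-u$. ■

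**PROOF OF THEOREM 2:** Let $L$ be a subspace of dimension $N\ge1$ defined by equations $g_i=0$, and let $z\in C\cap L$. We claim that there are at most $E(N)$ further equations $g_i=0$ with the following property: $z$ is a sum of at most $N$ vectors of $C$, each lying on a line cut out of $L$ by some of these equations.

This is clear for $N=1$. Let $N>1$. If some $g_i$ vanishes at $z$ but not on $L$, add that equation and use induction, noting that $1+E(N-1)\le E(N)$. Otherwise apply Lemma 5 with a minimizing pair in (16), and use induction on both summands.

Apply the claim to $L=\mathbb R^{n+1}$ and $z=(\bar x,1)$. Each nonzero summand is a positive multiple of $(v,1)$, where $v$ is a vertex determined by the chosen inequalities. This proves the upper bound.

For the lower bound let $N=n+1$, and choose $\gamma_1>0>\gamma_2>\dots>\gamma_N$ with sum zero. In the $n$-dimensional space $\{x\in\mathbb R^N:\sum x_i=0\}$, let $P$ be the convex hull of the permutations of $\gamma$. By Rado's theorem [13], $P$ is defined by

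$$\sum_{i\in S}x_i\le\gamma_1+\dots+\gamma_{|S|},\qquad \emptyset\ne S\subsetneq\{1,\dots,N\}.$$

Exactly $n$ of these inequalities are tight at a vertex, so all $n$ are needed to determine it. Their sets $S$ are the positions of its $k$ largest coordinates, for $k=1,\dots,n$.

A representation of $0$ must use, for each $i$, a vertex whose $i$th coordinate is $\gamma_1$. Take the sets tight at the vertices used, together with $\{1,\dots,N\}$. This family contains every singleton. For each member other than the full set, choose as its parent a member containing it and having one more element. Retain only the singletons and their ancestors. The result is a rooted tree with $N$ leaves.

We claim that a node of cardinality $k$ whose subtree has $\ell$ leaves has at least $E(\ell)+k-\ell$ proper descendants. This holds for a leaf. Suppose the node has $r\ge1$ children, whose subtrees have $\ell_1,\dots,\ell_r$ leaves. By induction, the number of its proper descendants is at least

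$$\sum_{j=1}^r\big(1+E(\ell_j)+k-1-\ell_j\big)=\sum_{j=1}^rE(\ell_j)+(r-1)k+k-\ell.$$

Since $\ell\le k$, applying (16) $r-1$ times gives $E(\ell)\le\sum E(\ell_j)+(r-1)k$. This proves the claim. At the root $k=\ell=N$, so at least $E(N)$ inequalities are needed. ■

Theorems 1 and 2 give the same value for $n=1,2$. They first differ at $n=3$, where the values are 9 and 8. The saving comes from splitting $\bar x$ between two edges, rather than between a vertex and a facet. The Proposition shows that finding such a split can be arbitrarily more expensive than finding a complete representation.

**COROLLARY:** Let $n\ge3$. Every interior point of a polytope in $\mathbb R^n$ lies on a segment whose ends belong to faces of dimension at most $n-2$. If the number of inequalities and their coefficients are unrestricted, no deterministic algorithm with access only through ratio tests, even full ones, finds such a segment in a number of tests bounded by a function of $n$.

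**PROOF:** Existence follows from Lemma 5 with $N_1=2$ and $N_2=n-1$. Suppose an algorithm always succeeds within $T$ tests, and run it against RESIST. As in the proof of Theorem 1, its tests satisfy the assumption of RESIST and both ends lie in $B$. The final polytope is full dimensional, so at least two created inequalities are tight at each end. The Proposition with $k=2$ then requires at least three points, a contradiction. ■

The lower bound of Theorem 1 does not cover algorithms that read the whole matrix or call an optimization oracle. Within the ratio-test model, we have not determined the optimal count when the coefficients have polynomially many digits, or when the number of random bits may grow with the instance.
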